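\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{A power series proof of the Prelov conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the inequality for the binary entropy function that
Prelov conjectured in 2010. A single series with nonnegative terms handles all
integer exponents $n\geq2$ at once. The same series yields the inequality for all
real exponents $n\geq2$.
\end{abstract}

\maketitle

\section{Introduction}

Let $h$ be the binary entropy function, taken with natural logarithms:
\[
h(x)=-x\log x-(1-x)\log(1-x),\quad 0<x<1.
\]
The following result of Prelov \cite{Pre10} (see also \cite[Theorem 1.1]{HX23})
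comes from the problem of bounding mutual information in terms of variational
distance, studied by Pinsker \cite{Pin05} and Prelov \cite{Pre09}.

\begin{thm}[Prelov, 2010]
Let $0<q<1/2$, $p=1-q$, and let $n\geq2$ be an integer. Then
\begin{equation}\label{eqn:Prelov}
p^n(1+q^n-p^n)h(q^n)>q^n(1+p^n-q^n)h(p^n),
\end{equation}
provided that $q$ is close enough to $0$ or to $1/2$, or that $n$ is large enough.
\end{thm}

Prelov conjectured that the proviso can be dropped. Our aim is a short proof of
this statement.

\begin{thm}\label{thm:main}
Inequality \eqref{eqn:Prelov} holds for all $0<q<1/2$, $p=1-q$ and all integers
$n\geq2$.
\end{thm}

This is the main theorem of Huang and Xue \cite{HX23}. They settle $n=2$ by
differentiating three times. For $n\geq3$ they study a directional derivative of
a function of two variables, in two cases; in the arXiv version this step contains
a sign error (see Remark \ref{rem:sign}).

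Our proof, in Section \ref{sec:main}, needs only the Taylor series of the
logarithm. It has no differentiation, no case distinction and no numerical
estimate. It rests on the identity \eqref{eqn:key}, whose case $n=2$ is a series
form of the first step of \cite{HX23} (see Remark \ref{rem:credit}).

The second step of \cite{HX23} is aimed at a whole planar region. The conjecture
does not require this, but Section \ref{sec:region} obtains it in a few more lines.

\begin{thm}\label{thm:region}
If $0<x<y$ and $\sqrt x+\sqrt y\leq1$, then
\begin{equation}\label{eqn:region}
y(1+x-y)h(x)>x(1+y-x)h(y).
\end{equation}
In particular, Theorem \ref{thm:main} remains true for all real $n\geq2$.
\end{thm}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

For $0<t<1$ put
\[
\Phi_n(t):=\frac{h(t^n)}{t^n(1-t)}
=n\,\frac{-\log t}{1-t}+(1+t+\dots+t^{n-1})\,\frac{-\log(1-t^n)}{t^n}.
\]
Inserting $-\log(1-u)/u=\sum_{k\geq0}u^k/(k+1)$, with $u=1-t$ and $u=t^n$, we get
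\begin{equation}\label{eqn:series}
\Phi_n(t)=\sum_{k\geq0}\frac{n}{k+1}\,(1-t)^k
+\sum_{k\geq0}\frac{t^k}{\lfloor k/n\rfloor+1}.
\end{equation}
Since $p+q=1$, it follows that
\begin{equation}\label{eqn:key}
\Phi_n(q)-\Phi_n(p)=\sum_{k\geq0}c_k\,(p^k-q^k),\qquad
c_k:=\frac{n}{k+1}-\frac{1}{\lfloor k/n\rfloor+1}.
\end{equation}
Every $c_k$ is nonnegative, because $k+1\leq n(\lfloor k/n\rfloor+1)$, and
$c_n=\frac{n}{n+1}-\frac12>0$. As $p>q$, we conclude that
\begin{equation}\label{eqn:A}
\Phi_n(q)>\Phi_n(p)>0.
\end{equation}
Next, $p-p^n=pq\sum_{j=0}^{n-2}p^j\geq pq\sum_{j=0}^{n-2}q^j=q-q^n$.
By $p+q=1$ this can be written as
\begin{equation}\label{eqn:B}
p(1+q^n-p^n)\geq q(1+p^n-q^n),
\end{equation}
where the right side is positive. The product of \eqref{eqn:A} and \eqref{eqn:B},
multiplied by $p^nq^n$, is \eqref{eqn:Prelov}. \qed

\begin{rem}\label{rem:credit}
For $n=2$ we have $c_{2j+1}=0$ and $c_{2j}=\frac{1}{(j+1)(2j+1)}$, so that
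\[
\sum_{k\geq0}c_kt^k=\frac{(1-t)\log(1-t)+(1+t)\log(1+t)}{t^2}.
\]
This is the function $\lambda$ of \cite[Section 2]{HX23}, and \eqref{eqn:key}
becomes Huang and Xue's reduction of the quadratic case to
$\lambda(p)>\lambda(q)$.

For general $n$, \eqref{eqn:A} reads $p^{n-1}h(q^n)>q^{n-1}h(p^n)$. Equivalently,
the ratio $h(t^n)/(t^{n-1}h(t))$ is larger at $q$ than at $p$. The minimum of this
ratio was studied by Boppana \cite{Bop23}, Yuster \cite{Yus23} and Ho \cite{Ho26};
their results are not used here.
\end{rem}

\section{Proof of Theorem \ref{thm:region}}\label{sec:region}

Put $a=\sqrt x$ and $b=\sqrt y$. Since $a+b\leq1$, the interval $[1-b,1-a]$ is a
translate of $[a,b]$ by a nonnegative amount. Hence
$(1-a)^k-(1-b)^k\geq b^k-a^k$ for every integer $k\geq0$, by convexity of $t^k$.
Thus \eqref{eqn:series} with $n=2$ gives
\[
\Phi_2(a)-\Phi_2(b)\geq\sum_{k\geq0}c_k\,(b^k-a^k)>0.
\]
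In place of \eqref{eqn:B} we use
\[
(1-a)(1+a^2-b^2)-(1-b)(1+b^2-a^2)=(b-a)(1-a-b)^2\geq0.
\]
Therefore
\[
(1-a)(1+x-y)\,\Phi_2(a)>(1-b)(1+y-x)\,\Phi_2(b),
\]
and multiplying by $xy$ gives \eqref{eqn:region}. For real $n\geq2$ we may take
$x=q^n$ and $y=p^n$, because $q^{n/2}+p^{n/2}\leq q+p=1$. \qed

\begin{rem}\label{rem:sign}
In \cite[Section 3]{HX23} the function $g(x)=(h(x)-xh'(x))/x^2$ is evaluated as
$(2x-1)x^{-2}\log(1-x)$, and both cases of the argument rely on $g(1/2)=0$.
The correct expression is $g(x)=-x^{-2}\log(1-x)$, which is positive on $(0,1)$.
The directional derivative
\[
\frac{g(x)-g(y)}{x-y}+g(x)+g(y),
\]
asserted there to be negative for all distinct $x,y\in(0,1)$, then tends to
$8(1-\log2)>0$ as $(x,y)\to(1/2,1/2)$. So that argument for $n\geq3$ needs repair.
Theorem \ref{thm:region} confirms its conclusion, and the quadratic case of
\cite{HX23} is not affected.
\end{rem}

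\end{document}
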